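\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\def\R{\mathbb R}\def\PP{\mathbb P}\def\EE{\mathbb E}\def\eps{\varepsilon}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cD{\mathcal D}\def\cE{\mathcal E}
\def\cG{\mathcal G}\def\cI{\mathcal I}\def\cR{\mathcal R}\def\cT{\mathcal T}
\def\cW{\mathcal W}\def\hL{\widehat\Lambda}

\title{\bf Adaptation without mixing for the hierarchical Besov-Laplace sampler in binary classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

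\begin{document}
\maketitle

\begin{abstract}
Dolmeta and Giordano proved that a hierarchical Besov-Laplace posterior adapts to the unknown regularity of a classification surface, and proposed a whitened pCN-within-Gibbs algorithm to sample from it. We analyze the output of this algorithm when the true log-odds lie in a ball of $B^\beta_1([0,1]^d)$, $\beta>d$. For uniform covariates, its worst-case mixing time is at least $\exp(n^c)$, whatever the step sizes. Nevertheless, for a positive H\"older covariate density and explicit, polynomially small step sizes, the chain started from any fixed smoothness in $(d,\beta)$ attains the minimax rate $n^{-\beta/(2\beta+d)}$ after polynomially many iterations. The bound, whose exponent is large, does not depend on $\beta$ or on the discretization dimension. It holds even along sequences of ground truths for which the chain stays asymptotically singular to the posterior for $\exp(n^c)$ iterations. Started above $\beta$, the same chain can be polynomially suboptimal for equally long. The key step is to show that, with high probability, the marginal posterior density of the smoothness increases from any fixed value in $(d,\beta)$ up to $\beta-O(1/\log n)$.
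\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec:Intro}

In binary classification, labeled pairs $D^{(n)}=\{(Y_i,X_i)\}_{i=1}^n$ are used to learn the probability response function $p(x)=\Pr(Y=1|X=x)$. The attainable accuracy depends on the smoothness of $p$, which is rarely known. The hierarchical Bayesian answer is to index a family of priors by a smoothness parameter $\alpha$, and to give $\alpha$ a prior of its own. The theory of such methods, surveyed in \cite[Chapter 10]{GvdV17}, concerns the exact posterior. What a user sees is the output of a Markov chain that updates $\alpha$ and the function in turn. This article asks whether that output is adaptive.

We study the question for Besov-Laplace priors, the random wavelet series with Laplace coefficients introduced in \cite{LSS09} for spatially inhomogeneous signals. Their contraction theory began with \cite{ADH21}, and \cite{AW24} showed that they can outperform all Gaussian priors over the spaces $B^\beta_1$. Adaptive rates were obtained for density estimation in \cite{G23}, with a hyper-prior going back to \cite{LvdV07}, and for white noise in \cite{AS24}. For classification, Dolmeta and Giordano \cite{DG25} proved that the hierarchical posterior contracts in $L^1$ at the minimax rate for every $\beta>d$. They implemented it by alternating a random walk update of $\alpha$ with the whitened pre-conditioned Crank-Nicolson (wpCN) update of \cite{CDPS18}. In both of these papers, the evidence for the efficiency of the sampler is numerical.

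Existing computational guarantees do not cover this procedure. Dimension-free spectral gaps for pCN-type algorithms are known for fixed Gaussian priors, \cite{HSV14,ALPW24}, and for certain fixed non-Gaussian ones, \cite{HJ23}. The bounds of \cite{NW24,A22} are polynomial in the sample size, but concern Gaussian priors of prescribed smoothness. Their extension to Laplace priors was raised in \cite{AW24}, and the adaptive procedure of \cite{W26} relies on M-estimation. Gibbs-type samplers for hierarchical models are analyzed in \cite{ABPS14} under mesh refinement, in \cite{ARZ24} for a growing number of groups, and in \cite{GRW26} by comparison with exact Gibbs updates. On the negative side, \cite{BMNW23} exhibited free energy barriers that defeat cold starts in nonlinear regression with Gaussian priors.

Here, we analyze the prior and the algorithm of \cite{DG25}, choosing only the step sizes and the starting point. Our main result, Theorem \ref{Theo:Main}, assumes a positive H\"older covariate density and uses polynomially small step sizes. It states that if the initial smoothness lies between $d$ and the true regularity, then the iterates attain the minimax rate, without logarithmic loss, after a polynomial burn-in. We know of no earlier guarantee of this kind for a Metropolis-within-Gibbs chain that samples the smoothness of a nonparametric prior.

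This result cannot be derived from a mixing time bound, because the chain need not mix. For uniform covariates, Theorem \ref{Theo:Slow} constructs sequences of ground truths in a fixed Besov ball for which the same chain stays asymptotically singular to the posterior for $\exp(n^c)$ iterations. It also shows that a start above the true regularity can give a polynomially suboptimal answer for equally long, and that no choice of step sizes makes the worst-case mixing time polynomial. The general principle that slow chains may still solve inference problems was developed, for other models and by other methods, in \cite{LMRRW24}.

The mechanism is a one-sided property of the posterior. Theorem \ref{Theo:Slope} shows that the marginal density of $\alpha$ increases steeply on the undersmoothing side of the true regularity. The chain is therefore carried up to the right smoothness, and from there invariance keeps it away from inaccurate states. A similar monotonicity was proved in the conjugate Gaussian sequence model by \cite{KSVZ16}, using the explicit marginal likelihood. No such formula is available here. We replace it by a leave-one-out identity, a commutator estimate and a semi-convexity bound.

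Section \ref{Sec:Model} describes the procedure and states the results. Section \ref{Sec:Discussion} discusses their limits. All proofs are in Appendix \ref{Sec:Proof}.

\subsection{Main notation}

Write $\|\cdot\|_q$ for the norm of $L^q([0,1]^d)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$. Let $(\psi_l)_{l\ge1}$ be an orthonormal basis of sufficiently regular, boundary corrected Daubechies wavelets, ordered by resolution, and set $w_l=\langle w,\psi_l\rangle$. We use the following standard facts, valid for $0<s<1$, cf.~\cite[Chapter 4]{GN16}:
\begin{equation}\label{Eq:Wav}
\Big\|\sum_{2^j\le l<2^{j+1}}|\psi_l|\Big\|_\infty\lesssim2^{j/2},\qquad
\|w\|_{H^s}^2\simeq\sum_l l^{\frac{2s}d}w_l^2,\qquad
\|w\|_{C^s}\lesssim\sup_l l^{\frac sd+\frac12}|w_l|.
\end{equation}
The ball of radius $R$ in $B^\beta_1$ is $\cB(\beta,R)=\{w:\sum_l l^{\beta/d-1/2}|w_l|\le R\}$. The effective dimension and the rate associated with smoothness $\alpha$ are
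$$
N_\alpha=n^{d/(2\alpha+d)},\qquad \eps_\alpha=\sqrt{N_\alpha/n}=n^{-\alpha/(2\alpha+d)}.
$$
The letters $c,C$ denote positive constants that may change between occurrences, and $\lesssim,\gtrsim,\simeq$ denote inequalities up to such constants. We write $\nu(f)=\int f\,d\nu$ and $x_\pm=\max\{\pm x,0\}$.

\section{The hierarchical Besov-Laplace sampler for binary classification}\label{Sec:Model}

The observations are independent pairs, where $X_i$ has density $\mu_X$ on $[0,1]^d$ and $Y_i|X_i$ is Bernoulli with mean $p_w(X_i)$, for $p_w=e^w/(1+e^w)$. Throughout, \emph{$\mu_X$ is fixed, strictly positive and H\"older continuous of some positive order}. The procedure does not use it. Up to a term free of $w$, the log-likelihood is
$$
\ell(w)=\sum_{i=1}^n\big[Y_iw(X_i)-\log(1+e^{w(X_i)})\big].
$$
Let $P_w$ be the law of the data. For the true log-odds $w_0$, write $p_0$, $P_0$ and $E_0$ for the response function, the law and the expectation. If $w_0\in\cB(\beta,R)$ with $\beta>d$, then $\|w_0\|_\infty\lesssim R$. The minimax rate over this class is $\eps_\beta$, cf.~\cite{DJ98,Y99}.

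\subsection{The prior model}

As in the implementation in \cite{DG25}, all series are truncated at a finite level $L$. We allow any $L\ge n$. For $\alpha>d$, let $\Pi_\alpha$ be the law of
\begin{equation}\label{Eq:Prior}
w=\sum_{l\le L}\frac{u_l}{\lambda_l(\alpha)}\psi_l,\qquad
\lambda_l(\alpha)=N_\alpha l^{\frac\alpha d-\frac12}=\sqrt n\,(l/N_\alpha)^{\frac\alpha d-\frac12},
\end{equation}
where the $u_l$ are independent with density $e^{-|u|}/2$. This is the normalization produced by the whitening map in \cite{DG25}. The hyper-prior has density proportional to $e^{-N_\alpha}$ on $(d,\log n]$.

\subsection{Posterior sampling}

Let $\gamma$ be the standard Gaussian measure on $\R^L$, and $\Phi$ the standard normal distribution function. Set $U(x)=-\sgn(x)\log(2-2\Phi(|x|))$, and let $T_\alpha\xi$ be the series \eqref{Eq:Prior} with $u_l=U(\xi_l)$. Then $T_\alpha\xi\sim\Pi_\alpha$ if $\xi\sim\gamma$. The posterior of $(\alpha,\xi)$ is proportional to
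\begin{equation}\label{Eq:Post}
\Lambda(d\alpha,d\xi)=e^{G(\alpha,\xi)}d\alpha\,\gamma(d\xi)=m(\alpha)\,d\alpha\,\pi_\alpha(d\xi),
\qquad G(\alpha,\xi)=\ell(T_\alpha\xi)-N_\alpha,
\end{equation}
on $(d,\log n]\times\R^L$. Here $m$ is the unnormalized marginal density of $\alpha$, and $\pi_\alpha$ is the conditional posterior, which we also regard as a law for $u$ or $w$.

Given step sizes $\delta_1>0$ and $\delta_2\in(0,1/2)$, one iteration of the sampler of \cite{DG25} consists of two updates.
\begin{enumerate}
\item Propose $\alpha^*=\alpha+\delta_1Z$, with $Z$ standard normal. Reject if $\alpha^*\notin(d,\log n]$. Otherwise, accept with probability $\min\{1,e^{G(\alpha^*,\xi)-G(\alpha,\xi)}\}$.
\item Propose $\xi^*=\sqrt{1-2\delta_2}\,\xi+\sqrt{2\delta_2}\,\xi'$, with $\xi'\sim\gamma$. Accept with probability $\min\{1,e^{G(\alpha,\xi^*)-G(\alpha,\xi)}\}$.
\end{enumerate}
Both updates preserve $\Lambda$. Let $\theta_t=(\alpha_t,\xi_t)$ be the state after $t$ iterations, and let $\hat p_t$ be the response function with log-odds $T_{\alpha_t}\xi_t$. By the \emph{chain started at $a$}, for a fixed $a>d$, we mean the cold start and tuning
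\begin{equation}\label{Eq:Tuning}
\alpha_0=a,\qquad\xi_0\sim\gamma,\qquad\delta_1=n^{-24},\qquad\delta_2=n^{-4}.
\end{equation}
We write $\PP_0$ for the joint law of the data and the chain.

With $\alpha$ held fixed, the wpCN update converges in polynomial time, uniformly in the dimension.

\begin{proposition}\label{Prop:Fixed}
Let $J\subset(d,\infty)$ be compact, and let $K_\alpha$ be the kernel of the second update with $\delta_2=n^{-4}$. There exist $c>0$ and $n_0$ such that, for $n\ge n_0$, all data sets, all $L$, all $\alpha\in J$ and all measurable $f:\R^L\to[0,1]$,
$$
\Var_{\pi_\alpha}(K_\alpha^tf)\le e^{-ct/n^6}+e^{-(n\log n)/3},\qquad t\ge0.
$$
\end{proposition}

\subsection{Adaptive rates in polynomial time}

\begin{theorem}\label{Theo:Main}
Let $d<a<\beta$ and $R>0$, and consider the chain started at $a$, as in \eqref{Eq:Tuning}. There exists $M>0$ such that, as $n\to\infty$,
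$$
\sup_{L\ge n}\ \sup_{w_0\in\cB(\beta,R)}\ \sup_{s\ge2n^{48}}\
\PP_0\Big(\max_{s\le t\le s+\exp(N_\beta)}\|\hat p_t-p_0\|_2>Mn^{-\frac\beta{2\beta+d}}\Big)\to0.
$$
\end{theorem}

Neither the algorithm nor the burn-in depends on $\beta$ or $R$. An iteration costs $O(nL)$ elementary operations, so taking $L=n$ gives a polynomial-time estimator that adapts to every $\beta>a$. The number $a$ may be arbitrarily close to $d$. By convexity, the bound also holds for averages of the $\hat p_t$ over the displayed window, and it implies the same rate in the $L^1$-distance used in \cite{DG25}.

The statistical core of the proof is the following property of the posterior, which does not involve the algorithm.

\begin{theorem}\label{Theo:Slope}
Let $d<a_-<\beta$ and $R>0$. There exist $c,K>0$ such that, with $P_0$-probability tending to one uniformly in $L\ge n$ and $w_0\in\cB(\beta,R)$,
$$
(\log m)'(\alpha)\ge cN_\alpha\log n\qquad\text{for all }\alpha\in[a_-,\beta-K/\log n].
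$$
\end{theorem}

The usual prior mass and testing arguments determine $\log m(\alpha)$ only up to errors of order $N_\alpha$. That leaves room for local modes deep enough to trap the chain for an exponential time. Theorem \ref{Theo:Slope} excludes them up to a smoothness $\alpha$ at which $\eps_\alpha\simeq\eps_\beta$.

\subsection{Exponentially slow mixing}

\begin{theorem}\label{Theo:Slow}
Let $\mu_X\equiv1$, $\beta>d$, $R>0$ and $L=L_n\ge n$. In each of the following cases, there exist $c>0$ and ground truths $w_0=w_{0,n}\in\cB(\beta,R)$ with the stated property as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For the chain started at a given $a>\beta$,
$$
\PP_0\Big(\min_{n^8<t\le\exp(n^c)}\|\hat p_t-p_0\|_1\ge n^{c}\,n^{-\frac\beta{2\beta+d}}\Big)\to1.
$$
\item For the chain started at a given $a\in(d,\beta)$, the total variation distance between the law of $\alpha_t$ given $D^{(n)}$ and the posterior of $\alpha$ tends to one in $P_0$-probability, uniformly in $t\le\exp(n^c)$.
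\item Draw $\alpha$ uniformly from $[\beta+1,\beta+2]$, and then $\xi\sim\pi_\alpha$. From this state, run any Markov chain each of whose updates preserves $\Lambda$ and changes only one of $\alpha$ and $\xi$. Then the total variation distance between its law given $D^{(n)}$ and the posterior tends to one in $P_0$-probability, uniformly over the first $\exp(n^c)$ updates.
\end{enumerate}
\end{theorem}

Part (i) shows that Theorem \ref{Theo:Main} fails for every $a>\beta$. For instance, under \eqref{Eq:Tuning}, the cold start $a=d+1$ suggested in \cite{DG25} is optimal if $\beta>d+1$, and can be polynomially suboptimal if $d<\beta<d+1$. The ground truths in part (ii) are covered by Theorem \ref{Theo:Main}, so there the chain is rate optimal while its law is nearly singular to the posterior. Part (iii) covers all step sizes, and also the exact Gibbs sampler for $(\alpha,\xi)$.

\begin{remark}[Step sizes]
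The exponents in \eqref{Eq:Tuning} come from bounds valid for every data set, and have not been optimized. The step sizes are far smaller than those used in practice. The results separate polynomial from exponential running times, and are not a tuning recommendation.
\end{remark}

\begin{remark}[Covariate density]
In \cite{DG25}, $\mu_X$ need only be bounded above and away from zero. We use H\"older continuity only to apply Lemma \ref{Lem:Comm}. Its order may be arbitrarily small, independently of $\beta$.
\end{remark}

\section{Discussion}\label{Sec:Discussion}

For the hierarchical Besov-Laplace sampler, estimating the classification surface and approximating the posterior have different costs. From a rough start and with the tuning \eqref{Eq:Tuning}, the first takes polynomial time uniformly over Besov balls, while the second can take exponential time. By Proposition \ref{Prop:Fixed}, the difficulty comes from sampling the smoothness.

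Several questions remain open. Our guarantee concerns estimation only: in the situation of Theorem \ref{Theo:Slow}(ii), credible sets computed from the chain need not approximate those of the posterior, and we have not studied the coverage of either. The lower bounds use ground truths that vary with $n$, and do not say how often slow mixing occurs for a fixed surface. Lastly, we do not know the largest step sizes for which Theorem \ref{Theo:Main} holds. Its proof requires $\alpha$ to move slowly enough for $\xi$ to remain in conditional equilibrium.

\clearpage
\begin{center}\LARGE\bf Supplementary Material\end{center}
\appendix

\section{Proofs}\label{Sec:Proof}

Throughout, $n$ is large and $J$ is a fixed compact subinterval of $(d,\infty)$. Constants may depend on $J,d,\beta,R,\mu_X$ and the basis, but not on $n$, $L$, $w_0$, the data or $\alpha\in J$. The abbreviation w.h.p.~means with $P_0$-probability tending to one, uniformly in $L$ and $w_0$. We write $\PP$ and $\EE$ for probability and expectation over the chain, given the data.

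Projecting $w_0\in\cB(\beta,R)$ onto $\psi_1,\dots,\psi_L$ changes it by at most $Rn^{1/2-\beta/d}=o(n^{-1/2})$ in $L^2$, and hence changes $P_0$ by $o(1)$ in total variation. We therefore assume that $w_{0,l}=0$ for $l>L$. Set
$$
F(\alpha)=\log\int e^{\ell(w)-\ell(w_0)}\Pi_\alpha(dw),\qquad\text{so that}\qquad\log m(\alpha)=\ell(w_0)+F(\alpha)-N_\alpha.
$$

We first record some bounds that hold for every data set. Let $\Xi=\max_{l\le L}|u_l|/(1+\log l)$ and $\cR=\{\xi:\Xi\le n\log n\}$. By \eqref{Eq:Wav} and a union bound, for $\alpha\ge\min J$ and $x\ge2$,
\begin{equation}\label{Eq:Sup}
\Big\|\sum_l\frac{(1+\log l)^3|\psi_l|}{\lambda_l(\alpha)}\Big\|_\infty\lesssim\frac1{N_\alpha},\qquad
\|T_\alpha\xi\|_\infty\lesssim\frac\Xi{N_\alpha},\qquad\gamma(\Xi>x)\le2e^{-x}.
\end{equation}
The function $\ell$ is concave, nonpositive and $n$-Lipschitz for $\|\cdot\|_\infty$, with $\ell(0)=-n\log2$. Hence $G\le0$, $m\le1$, and $\int e^\ell d\Pi_\alpha\ge e^{-Cn}$ by Jensen's inequality. It follows that, for $\alpha\in J$,
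\begin{equation}\label{Eq:Warm}
\pi_\alpha\le e^{Cn}\gamma,\qquad\pi_\alpha(\Xi^4)\lesssim n^4,\qquad\pi_\alpha(\cR^c)\le e^{-(n\log n)/2}.
\end{equation}
Next,
\begin{equation}\label{Eq:cl}
c_l(\alpha):=\partial_\alpha\log\lambda_l(\alpha)=\frac1d\Big(\log l-\frac{2d}{2\alpha+d}\log N_\alpha\Big).
\end{equation}
Thus $|c_l|\lesssim\log(nl)$ and $|c_l'|\lesssim\log n$, and $\lambda_l$ is nondecreasing on $[\alpha,\infty)$ if $l\ge N_\alpha^{2/3}$. By \eqref{Eq:Sup}, $|\partial_\alpha^kG|\lesssim n(1+\Xi)^k\log^kn$ for $k=1,2$. Since $(\log m)'=\pi_\alpha(\partial_\alpha G)$, we obtain, for $\alpha,\alpha'\in J$,
\begin{equation}\label{Eq:Lip}
\begin{gathered}
|\partial_\alpha G|\le n^3\quad\text{and}\quad|\partial^2_\alpha G|\le n^4\quad\text{on }J\times\cR,\\
|(\log m)'(\alpha)|\le n^3,\qquad\|\pi_\alpha-\pi_{\alpha'}\|_{TV}\le n^3|\alpha-\alpha'|.
\end{gathered}
\end{equation}

For the chain started at $a$, let $Z_t$ be the normal variable in the $t$-th proposal for $\alpha$. Let $\Omega$ be the event that $\Xi(\xi_0)\le N_a$, that $|Z_1|\le\log n$, and that the first proposal for $\alpha$ is accepted. By \eqref{Eq:Sup} and \eqref{Eq:Lip}, $\PP(\Omega)\to1$ uniformly in the data. On $\Omega$, the state after the first update has density at most $\delta_1^{-1}$ with respect to $d\alpha\,\gamma(d\xi)$, and satisfies $G\ge-Cn$. By invariance of $\Lambda$,
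\begin{equation}\label{Eq:Dom}
\PP(\Omega,\ \theta_t\in\cdot\,)\le e^{Cn}\Lambda\qquad\text{for all }t\ge1.
\end{equation}
Finally, set $t_0=n^8$. The lemmas used below are proved in Section \ref{Sec:Aux}, independently of the three theorems.

\subsection{Proof of Theorem \ref{Theo:Main}}

Fix $d<a_-<a_1<a$, let $K$ be as in Theorem \ref{Theo:Slope}, and set $J=[a_-,\beta]$ and $a_2=\beta-(K+1)/\log n$. Let $C_0$ and $\cG_\alpha$ be as in Lemma \ref{Lem:Contr}. Choose $a_3=\beta-K'/\log n$, with $K'$ a constant so large that $N_{a_3}\ge2(C_0+3)N_{a_2}$. Parts (a) and (c) of that lemma give, w.h.p.,
\begin{equation}\label{Eq:Bad}
\Lambda(\cG_{a_3}^c)/m(a_2)\le e^{-N_{a_3}/2+(C_0+1)N_{a_2}}\le e^{-2N_\beta}.
\end{equation}
On $\cG_{a_3}$, we have $\|p_w-p_0\|_2\le M_0\eps_{a_3}\le M\eps_\beta$. For later use, note that $\Lambda$ has total mass $\gtrsim n^{-3}m(a_2)$ by \eqref{Eq:Lip}, so that the posterior itself contracts at rate $\eps_\beta$ in $L^2$.

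Fix a data set satisfying \eqref{Eq:Bad} and the conclusion of Theorem \ref{Theo:Slope}. Let $\tau$ be the first time at which $\alpha_t\notin(a_1,a_2)$, and set $t_1=n^{48}=\delta_1^{-2}$. We show that the chain exits through $a_2$ by time $t_1$.

Let $V(\alpha)=(\log n)^{a-\alpha}$. This function and its first three derivatives are bounded on $(d,\infty)$ by a power of $\log n$, and so is $1/V$ on $J$. Define
$$
f=(V''+V'\partial_\alpha G)1_{J\times\cR},\qquad\text{so that}\qquad\sup|f|=o(n^4).
$$
For $\alpha\in(a_1,a_2)$, $\xi\in\cR$ and $|Z|\le\log n$, the acceptance probability in the first update equals $1+\min\{0,\delta_1Z\partial_\alpha G\}+O(\delta_1^2Z^2n^6)$ by \eqref{Eq:Lip}. The event $|Z|>\log n$ has probability smaller than any power of $1/n$. Since $\EE[Z\min\{0,Zx\}]=x/2$, a Taylor expansion of $V$ gives, for $\theta_t\in(a_1,a_2)\times\cR$,
\begin{equation}\label{Eq:Gen}
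\EE[V(\alpha_{t+1})-V(\alpha_t)\,|\,\theta_t]=\tfrac12\delta_1^2\big(f(\theta_t)+O(\delta_1n^7)\big).
\end{equation}
By \eqref{Eq:Warm} and Theorem \ref{Theo:Slope}, there is $c\in(0,1)$ such that, for $\alpha\in[a_-,\beta-K/\log n]$,
$$
\pi_\alpha(f(\alpha,\cdot))=V(\alpha)(\log\log n)\big[\log\log n-(\log m)'(\alpha)\big]+o(1)\le-n^c.
$$
For $t_0<t\le t_1$, apply Lemma \ref{Lem:Equil} to the law of $\theta_{t-t_0}$ on $\Omega\cap\{\tau>t-t_0\}$, as permitted by \eqref{Eq:Dom}. Uniformly in $t$, this yields
$$
\EE[f(\theta_t);\Omega,\tau>t-t_0]\le-n^c\,\PP(\Omega,\tau>t_1)+o(1).
$$

Now sum \eqref{Eq:Gen} over $1\le t<t_1$ on the events $\Omega\cap\{\tau>t\}$. Omitting the first $t_0$ terms, and replacing $\{\tau>t\}$ by $\{\tau>t-t_0\}$ in the terms involving $f$, affects at most $2t_0$ terms on each path. This costs $O(\delta_1^2t_0n^4)=o(1)$. States with $\xi_t\notin\cR$ contribute $o(1)$ by \eqref{Eq:Sup} and \eqref{Eq:Dom}. Therefore
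$$
0\le\EE[V(\alpha_{\min\{\tau,t_1\}});\Omega]\le1+o(1)-\tfrac13n^c\,\PP(\Omega,\tau>t_1).
$$
It follows that $\PP(\tau>t_1)\to0$. As $V(a_1)\to\infty$, it also follows that $\PP(\tau\le t_1,\alpha_\tau\le a_1)\to0$. Moreover, $\max_{t\le t_1}|Z_t|\le\log n$ with probability tending to one. Hence the event
$$
E=\Omega\cap\{\tau\le t_1,\ |\alpha_\tau-a_2|\le n^{-15}\}
$$
has probability tending to one.

On $E$, each time in $[s,s+e^{N_\beta}]$, for $s\ge2t_1$, is of the form $\tau+t_0+k$ with $0\le s-t_1-t_0\le k\le s+e^{N_\beta}$. By Lemma \ref{Lem:Pass} and \eqref{Eq:Bad}, the probability that $E$ occurs and $\theta_t\notin\cG_{a_3}$ at one of these times is at most
$$
n^{-4}+Cn^{24}(2t_1+e^{N_\beta})e^{-2N_\beta}\to0.
$$
All the bounds are uniform in $s$, $L$ and $w_0$.\qed

\subsection{Proof of Theorem \ref{Theo:Slope}}

The hyper-prior contributes $2d(2\alpha+d)^{-2}N_\alpha\log n$ to $(\log m)'$. It thus suffices to bound $F'$ from below by an arbitrarily small multiple of $-N_\alpha\log n$. We do so by combining lower bounds for $F''$ and for the increments of $F$. Take $J=[(d+a_-)/2,\beta]$. For $\alpha\in J$, write $N=N_\alpha$ and $\eps=\eps_\alpha$.

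\paragraph{Step 1: localization.}
For any set $E$ of pairs $(D^{(n)},w)$, Lemma \ref{Lem:Contr}(a) and Fubini's theorem give
\begin{equation}\label{Eq:Change}
E_0\pi_\alpha(E)\le e^{-N}+e^{C_0N}\int P_w(E)\,\Pi_\alpha(dw).
\end{equation}
By \eqref{Eq:Sup}, we thus have $E_0\pi_\alpha(\Xi>M_1N)\lesssim e^{-N}$ for a constant $M_1>R$. If $\Xi\le M_1N$, then $w$ is uniformly bounded, and so $\|w-w_0\|_2\lesssim\|p_w-p_0\|_2$. Bounding a probability by its square root and using Lemma \ref{Lem:Contr}(a,b), we find $M_2$ such that
\begin{equation}\label{Eq:Local}
E_0\pi_\alpha(\cA_\alpha^c)\lesssim e^{-N},\qquad\cA_\alpha=\{w:\Xi\le M_1N,\ \|w-w_0\|_2\le M_2\eps\}.
\end{equation}

Call $g$ \emph{small} if $\|g\|_2\lesssim\eps$ and $|g_l|\lesssim(1+\log l)l^{1/2-\alpha/d}$ for all $l$. Every $g\in\cA_\alpha-w_0$ is small. If $g$ is small and $|y_l|\lesssim(1+\log l/\log n)^2$, then
\begin{equation}\label{Eq:Small}
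\Big\|\sum_ly_lg_l\psi_l\Big\|_2\lesssim\eps,\qquad\Big\|\sum_ly_lg_l\psi_l\Big\|_\infty\lesssim n^{-c}.
\end{equation}
For the first bound, split the sum at $l=n^A$, with $A$ a large constant. Below this index, $y_l$ is bounded. Above it, the coefficient bounds give a squared norm at most $1/n$. For the second bound, use \eqref{Eq:Wav}. The blocks with $2^j\le1/\eps$ contribute $O(\eps^{1/2})$, because $|g_l|\lesssim\eps$. The others contribute at most a multiple of $\sum_{2^j>1/\eps}(1+j)^32^{-j(\alpha/d-1)}$.

\paragraph{Step 2: semi-convexity.}
We claim that, for a constant $C_1$, w.h.p.,
\begin{equation}\label{Eq:Semi}
\int_J\big(F''(\alpha)+C_1N_\alpha\log^2n\big)_-\,d\alpha\le1.
\end{equation}
Fix $\alpha\in J$, and let $S$ consist of the indices with $l\le N$ or $|w_{0,l}|>n^{-1/2}$. Since $w_0\in\cB(\beta,R)$, we have $\sum_{l>N}|w_{0,l}|\le RN/\sqrt n$, and
$$
|S|\le(1+R)N,\qquad\sum_{l\notin S}w_{0,l}^2\le R\eps^2,\qquad\max S\lesssim n.
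$$
Keeping $S$ fixed, write the integral defining $F$ in the coordinates $(w_l)_{l\in S}$ and $(u_l)_{l\notin S}$. It becomes the integral of $e^\Psi$ against a measure free of $\alpha$, where $\Psi=\ell(w)+\sum_{l\in S}(\log\lambda_l-\lambda_l|w_l|)$. Differentiating in $\alpha$ gives $F''=\pi_\alpha(\Psi'')+\Var_{\pi_\alpha}(\Psi')\ge\pi_\alpha(\Psi'')$, with
$$
\Psi''=\sum_{l\in S}\big[c_l'-(c_l'+c_l^2)|u_l|\big]+\sum_i(Y_i-p_w(X_i))f_2(X_i)-\sum_i\big[p_w(1-p_w)f_1^2\big](X_i).
$$
Here $f_1=\sum_{l\notin S}c_lw_l\psi_l$ and $f_2=\sum_{l\notin S}(c_l^2-c_l')w_l\psi_l$.

For $w\in\cA_\alpha$, the function $\sum_{l\notin S}w_l\psi_l$ is small, so \eqref{Eq:Small} applies to $f_1/\log n$ and $f_2/\log^2n$. Under $P_w$, the second sum in $\Psi''$ is centered. By Bernstein's inequality, for large $x$, each of the last two sums exceeds $xN\log^2n$ in absolute value with $P_w$-probability at most $2e^{-cxN}$. For the first sum, $\Pi_\alpha(\sum_{l\in S}|u_l|>xN)\le2^{|S|}e^{-xN/2}$. Thus \eqref{Eq:Change} and \eqref{Eq:Local} give, for $C_1$ large,
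$$
E_0\pi_\alpha(|\Psi''|>C_1N\log^2n)\lesssim e^{-N}.
$$
For all data, $|\Psi''|\lesssim n(1+\Xi)^2\log^3n$, and so $\pi_\alpha(|\Psi''|^2)\le n^8$ by \eqref{Eq:Warm}. The Cauchy-Schwarz inequality yields $E_0(F''+C_1N\log^2n)_-\lesssim n^4e^{-N/2}$. Integration over $J$ and Markov's inequality prove \eqref{Eq:Semi}.

\paragraph{Step 3: recentering two neighboring priors.}
Fix $\eta\in(0,1]$ and put $h=\eta/\log n$. In this step and the next we show that, for $K$ large depending on $\eta$,
\begin{equation}\label{Eq:Incr}
P_0\big(F(\alpha)-F(\alpha-h)<-\eta^2N\big)\lesssim N^{-1/2}
\end{equation}
whenever $\alpha-h\in J$ and $\alpha\le\beta-K/\log n$. Write $\tilde\alpha=\alpha-h$, $\lambda_l=\lambda_l(\alpha)$ and $\tilde\lambda_l=\lambda_l(\tilde\alpha)$, and note that $N_{\tilde\alpha}\simeq N$.

Let $k=n^{2d^2/(2\beta+d)^2}\le N^{2/3}$. By \eqref{Eq:cl}, $\lambda_l\le\tilde\lambda_l$ for $l\le k$. Moreover, by \eqref{Eq:Prior},
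\begin{equation}\label{Eq:Split}
\sum_{l>k}(\lambda_l+\tilde\lambda_l)|w_{0,l}|\lesssim Nk^{-(\beta-\alpha)/d}\le Ne^{-cK},\qquad
\eps\Big(\sum_{l\le k}\tilde\lambda_l^2\Big)^{1/2}\lesssim N^{2/3}.
\end{equation}
Let $B$ be the operator that multiplies the $l$-th coefficient by $b_l=(\log(\lambda_l/\tilde\lambda_l))_+$, and put $g^{(t)}=e^{-tB}g$. Let $z=\Pi_{\tilde\alpha}(\cA_{\tilde\alpha}-w_0)$, which is positive since $M_1>R$. Let $\nu$ be $\Pi_{\tilde\alpha}$ conditioned on $\cA_{\tilde\alpha}-w_0$, and define
$$
\Gamma(t)=\log\int e^{\ell(w_0+g^{(t)})-\ell(w_0)}\nu(dg),\qquad0\le t\le1.
$$

We have $|w_{0,l}+g_l|\ge|w_{0,l}|+|g_l|-2\min\{|w_{0,l}|,|g_l|\}$. Bound the minimum by $|g_l|$ for $l\le k$ and by $|w_{0,l}|$ for $l>k$, and use \eqref{Eq:Split} to compare the densities of $\Pi_{\tilde\alpha}$ at $w_0+g$ and at $g$. On the event $\pi_{\tilde\alpha}(\cA_{\tilde\alpha})\ge1/2$, whose complement has probability $O(e^{-N})$, this gives
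$$
F(\tilde\alpha)\le\Gamma(0)+\log z-\sum_l\tilde\lambda_l|w_{0,l}|+C(N^{2/3}+Ne^{-cK}).
$$
In the other direction, the image of $\Pi_{\tilde\alpha}$ under $e^{-B}$ is the product Laplace law with rates $\max\{\lambda_l,\tilde\lambda_l\}$. Only $O(N^{2/3})$ indices have $\lambda_l<\tilde\lambda_l$, and for these $\lambda_l/\tilde\lambda_l\ge N/N_{\tilde\alpha}\gtrsim1$. Hence $\Pi_\alpha$ dominates $e^{-CN^{2/3}}$ times this image. Using $|w_{0,l}+g_l|\le|w_{0,l}|+|g_l|$, we get
$$
F(\alpha)\ge\Gamma(1)+\log z-\sum_l\lambda_l|w_{0,l}|-CN^{2/3}.
$$
Subtracting, and using \eqref{Eq:Split} and $\lambda_l\le\tilde\lambda_l$ for $l\le k$,
\begin{equation}\label{Eq:Compare}
F(\alpha)-F(\tilde\alpha)\ge\Gamma(1)-\Gamma(0)-C(N^{2/3}+Ne^{-cK}).
\end{equation}

\paragraph{Step 4: shrinking towards the truth.}
Since $0\le b_l\le(h/d)\log l$, the bounds \eqref{Eq:Small} apply to $g^{(t)}$ and $Bg^{(t)}$ for $\nu$-almost every $g$. Fix $t$ and write $p=p_{w_0+g^{(t)}}$. Let $[\,\cdot\,]_i$ denote the average over $g$ under $\nu$ reweighted by the likelihood, at $w_0+g^{(t)}$, of all observations but the $i$-th. This measure is independent of $(Y_i,X_i)$. Put $\bar p=[p]_i$ and $\bar g=[g^{(t)}]_i$.

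The derivative $\Gamma'(t)$ is a sum of $n$ terms. With all functions evaluated at $X_i$, the $i$-th term is
$$
-(2Y_i-1)\frac{[p(1-p)Bg^{(t)}]_i}{\bar p^{\,Y_i}(1-\bar p)^{1-Y_i}}.
$$
Its expectation over $Y_i$ is exactly
$$
\frac{[p(1-p)Bg^{(t)}]_i}{\bar p(1-\bar p)}\,(\bar p-p_0).
$$
By \eqref{Eq:Small}, $p(1-p)/(\bar p(1-\bar p))=1+O(n^{-c})$ and $\bar p-p_0=p_0(1-p_0)\bar g+O(n^{-c}[|g^{(t)}|]_i)$. Integrating over $X_i$ therefore gives
$$
\langle B\bar g,v\bar g\rangle+O(n^{-c}\eps^2),\qquad v=p_0(1-p_0)\mu_X.
$$
By \eqref{Eq:Wav} and $\beta>d$, the function $v$ is bounded in $C^s$ for some $s>0$, uniformly in $w_0$. Also, $|b_l-b_{l'}|\le h|\log(l/l')|$ and $\|\bar g\|_2\lesssim\eps$. Lemma \ref{Lem:Comm} bounds the inner product from below by $-Ch\eps^2$. Summing over $i$ and integrating over $t$,
$$
E_0\Gamma(1)-E_0\Gamma(0)\ge-C(h+n^{-c})N=-o(N).
$$
Deleting the $i$-th observation changes $\Gamma(t)$ by $O([|g^{(t)}(X_i)|]_i)$, a quantity with second moment $O(\eps^2)$. The Efron-Stein inequality gives $\Var\Gamma(t)\lesssim N$. Hence $\Gamma(0)$ and $\Gamma(1)$ lie within $N^{3/4}$ of their means, except with probability $O(N^{-1/2})$. With \eqref{Eq:Compare}, this proves \eqref{Eq:Incr}.

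\paragraph{Step 5: conclusion.}
Apply \eqref{Eq:Incr} on a grid of mesh $h$, which has $O(\log n)$ points. W.h.p., all the resulting increment bounds hold, together with \eqref{Eq:Semi}. Given $x\in[a_-,\beta-K/\log n]$, let $\alpha$ be the largest grid point not exceeding $x$. By the mean value theorem, $F'(y)\ge-\eta N_\alpha\log n$ for some $y\in[\alpha-h,\alpha]$. By \eqref{Eq:Semi},
$$
F'(x)\ge F'(y)-2hC_1N_y\log^2n-1\ge-C\eta N_x\log n-1,
$$
with $C$ independent of $\eta$. Choosing $\eta$ small completes the proof.\qed

\subsection{Proof of Theorem \ref{Theo:Slow}}

We construct two wells separated by a set of very small mass, and then use a bottleneck argument in the tradition of \cite{J92,BMNW23}.

\paragraph{The ground truths.}
Write $N=N_\beta$ and $q=\min\{\beta/d-1/2,1\}\in(1/2,1]$. Fix a small $\chi$ with $0<\chi<\min\{\beta/d-1,1/5\}$, and then $\zeta>0$ sufficiently small in terms of $\chi$. Set
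$$
N_\circ=\lceil N^{1-\zeta}\rceil,\qquad r=R(2N_\circ)^{-\beta/d},\qquad
w_0=\frac{\omega r}{\sqrt{N_\circ}}\sum_{N_\circ<l\le2N_\circ}\psi_l,\qquad\omega\in[0,1].
$$
Then $w_0\in\cB(\beta,R)$, $\|w_0\|_2=\omega r$, $\|w_0\|_\infty\lesssim r$ and $r\simeq N^{\zeta\beta/d}\eps_\beta$. Define $a_*$ and $b$ by
$$
N_{a_*}=N_*:=nr^2\log n,\qquad N_b=N_\circ N^{-\chi}.
$$
They converge to limits strictly below and strictly above $\beta$, respectively. We take $\chi$ so small that both limits lie in $(d,\beta+1)$ and, in cases (i) and (ii), are closer to $\beta$ than $a$ is. Let $J$ contain $a_*$, $\beta+2$ and, in those cases, $a$.

Put $\hL=e^{-\ell(0)}\Lambda$ and $\hat m=e^{-\ell(0)}m$, and let $s_w=2p_w-1=\tanh(w/2)$. Since $e^{\ell(w)-\ell(0)}=\prod_i(1+(2Y_i-1)s_w(X_i))$,
\begin{equation}\label{Eq:Anneal}
E_0e^{\ell(w)-\ell(0)}=(1+\langle s_w,s_{w_0}\rangle)^n\le e^{n\langle s_w,s_{w_0}\rangle}.
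\end{equation}
Also, $\ell(w)-\ell(0)\ge\sum_i(Y_i-1/2)w(X_i)-n\|w\|_\infty^2/8$. Jensen's inequality over the symmetric set of Lemma \ref{Lem:Contr}(a) gives, for all data,
\begin{equation}\label{Eq:Null}
\hat m(\alpha)\ge e^{-CN_\alpha},\qquad\alpha\in J.
\end{equation}

\paragraph{The bottleneck.}
Writing $w=T_\alpha\xi$, let
$$
\cG=\{\alpha\ge a_*,\ \Xi\le N_*,\ \|s_w\|_2^2\le C_2N_*/n\}.
$$
This set does not depend on $\omega$, and it contains $\cG_{a_*}$ if $C_2$ is large. By \eqref{Eq:Anneal}, $\ell(w_0)-\ell(0)\le N_*/4$ w.h.p. Lemma \ref{Lem:Contr}(c) then gives $\hL(\cG^c)\le e^{-N_*/4}$ w.h.p.

On $\cG$, we have $\|w\|_\infty\lesssim N_*$. Applying $|x-\tanh x|\le|x|\tanh^2x$ to $w/2$ and $w_0/2$ yields
\begin{equation}\label{Eq:Lin}
n\big|\langle s_w,s_{w_0}\rangle-\tfrac14\langle w,w_0\rangle\big|\lesssim n\|w\|_\infty(r\|s_w\|_2^2+r^3)\lesssim rN_*^2=o(N_b).
\end{equation}
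The last step holds because $rN_*^2\le N^{2-\beta/d+C\zeta}$ and $\chi<\beta/d-1$.

Define the overlap statistic $H(\xi)=\max_{N_\circ<k\le2N_\circ}|\sum_{N_\circ<l\le k}u_l|$, and set $x_\alpha=N_\alpha/N_\circ$. Summation by parts and \eqref{Eq:Prior} give, for $\alpha\ge a_*$,
\begin{equation}\label{Eq:Overlap}
n|\langle w,w_0\rangle|\le\kappa_\alpha H,\qquad\kappa_\alpha:=(nr^2/N_\circ)^{1/2}x_\alpha^{\alpha/d-1/2}\le N^{C\zeta}x_\alpha^q,
\end{equation}
with $C$ depending only on $\beta$ and $d$. Indeed, $\alpha\ge\beta$ if $x_\alpha\le1$, while otherwise $\alpha\le\beta+1$ and $x_\alpha\le N_*/N_\circ\le N^{C\zeta}$. Take $\zeta$ so small that $N^{C\zeta}x_b^{q-1/2}\to0$. Set $H_*=N_\circ x_b^{1/2}$, so that $H_*^2/N_\circ=N_b$, and let
$$
\cD_1=\{\alpha\le b+1/\log n,\ H\le H_*\},\qquad\cD_2=\{\alpha\ge b-1/\log n,\ H>H_*\}.
$$

On $\cD_1\cap\cG$, we have $x_\alpha\gtrsim x_b$, and so $\kappa_\alpha H/N_\alpha\le N^{C\zeta}x_\alpha^{q-1}x_b^{1/2}=o(1)$. By \eqref{Eq:Anneal}, \eqref{Eq:Lin} and \eqref{Eq:Overlap}, the factor $e^{-N_\alpha}$ dominates, giving $E_0\hL(\cD_1\cap\cG)\le e^{-cN_b}$.

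On $\cD_2$, we have $x_\alpha\lesssim x_b$, and so $\kappa_\alpha=o(y)$ for $y=H_*/(8N_\circ)\le1/8$. The Laplace moment generating function gives $\gamma(e^{yH})\le2N_\circ e^{2y^2N_\circ}$. Hence
$$
\gamma(e^{\kappa_\alpha H}1_{H>H_*})\le2N_\circ e^{-yH_*/2+2y^2N_\circ}=2N_\circ e^{-N_b/32},
$$
and $E_0\hL(\cD_2\cap\cG)\le e^{-cN_b}$ as well. Thus, for some $c_*\in(0,1/8]$, w.h.p.~and uniformly in $\omega$,
\begin{equation}\label{Eq:Neck}
\hL(\cD)\le e^{-8c_*N_b},\qquad\cD:=\cD_1\cup\cD_2\cup\cG^c.
\end{equation}
The complement of $\cD$ consists of the two wells
$$
\cW_+=\cG\cap\{\alpha>b+1/\log n,\ H\le H_*\},\qquad\cW_-=\cG\cap\{\alpha<b-1/\log n,\ H>H_*\}.
$$
An update that changes only one of $\alpha$ and $\xi$ cannot move from one well to the other. Put $t_*=e^{c_*N_b}$.

\paragraph{Parts (i) and (iii).}
Take $\omega=1$. On $\cW_+$, \eqref{Eq:Lin} and \eqref{Eq:Overlap} give $n|\langle s_w,s_{w_0}\rangle|=o(N_b)=o(nr^2)$. Since $\|s_{w_0}\|_2^2\ge r^2/5$,
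\begin{equation}\label{Eq:Far}
2\|p_w-p_0\|_1\ge\frac{\langle s_{w_0}-s_w,s_{w_0}\rangle}{\|s_{w_0}\|_\infty}\gtrsim r\simeq N^{\zeta\beta/d}\eps_\beta\qquad\text{on }\cW_+.
\end{equation}

In case (i), $N_a=o(N_b)$. Apply Lemma \ref{Lem:Pass} with $\tau=1$, $E=\Omega$ and $a'=a$. By \eqref{Eq:Null} and \eqref{Eq:Neck}, with probability tending to one the chain avoids $\cD$ from time $1+t_0$ to time $t_*$. Also with probability tending to one, $\alpha_{1+t_0}=a+o(1)>b$. The chain is then in $\cW_+$ throughout this period, and \eqref{Eq:Far} proves (i).

In case (iii), the initial law is at most $e^{CN_{\beta+1}}\hL$ by \eqref{Eq:Null}. By invariance, so is the law after every update. A union bound and \eqref{Eq:Neck} show that, with probability tending to one, the chain stays in $\cW_+$ for $t_*$ updates. The posterior probability of $\cW_+$ tends to zero, by \eqref{Eq:Far} and the contraction noted after \eqref{Eq:Bad}. This proves (iii).

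\paragraph{Part (ii).}
We choose $\omega$ so that $\cW_-$ has negligible posterior probability, but is much heavier than $\cD$. Let $\Gamma=\log\hL(\cW_-)$.

If $\omega=1$, then $\ell(w_0)-\ell(0)$ has mean of order $nr^2$ and variance $O(nr^2)$, where $nr^2/N\to\infty$. Lemma \ref{Lem:Contr}(a) and \eqref{Eq:Lip} give $\hL(\alpha\le\beta)\ge e^{cnr^2}$ w.h.p. Since $\{\alpha\le\beta\}\subset\cW_-\cup\cD$, it follows that $\Gamma\ge0$ w.h.p. In particular, $\cW_-$ has positive prior probability.

On $\cW_-$, we have $\|w\|_\infty\lesssim N_*/N_b$, and hence $|w|\lesssim(N_*/N_b)|s_w|$. Thus $\Gamma$ is a bounded function of the data, and $E_0\Gamma$ is continuous in $\omega$. Deleting the $i$-th observation changes $\Gamma$ by $\log[1+(2Y_i-1)s_w(X_i)]_i$, where $[\,\cdot\,]_i$ is now the leave-one-out posterior average over $\cW_-$. By Jensen's inequality and $\log(1+x)\le x$, this is at most $[|w(X_i)|]_i$ in absolute value. By the Efron-Stein inequality and $\chi<1/5$,
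$$
\Var\Gamma\lesssim N_*^3/N_b^2=o(N_b^2),\qquad\text{uniformly in }\omega.
$$
Consequently, $E_0\Gamma\ge-o(N_b)$ at $\omega=1$. At $\omega=0$, \eqref{Eq:Anneal} and Jensen's inequality give $E_0\Gamma\le-N_b+C$. We can therefore choose $\omega=\omega_n$ with $E_0\Gamma=-4c_*N_b$. Then, w.h.p.,
$$
e^{-5c_*N_b}\le\hL(\cW_-)\le e^{-3c_*N_b}.
$$
By \eqref{Eq:Null}, the total mass of $\hL$ is at least $e^{-o(N_b)}$. With \eqref{Eq:Neck}, this shows that the posterior probability of $\{\alpha\le b\}$ tends to zero.

On the other hand, there is a data-dependent $a'\in[a_*,b-1/\log n]$ with $\hat m(a')\gtrsim e^{-5c_*N_b}$. Let $\tau$ be the first time at which $\alpha_t\ge a'$. It is positive because $a<a_*$. With probability tending to one, $|Z_t|\le n$ for all $t\le t_*+t_0$. In that case, if $\tau\le t_*$, then $|\alpha_\tau-a'|\le n^{-23}$ and $\alpha_t<b$ up to time $\tau+t_0$. By Lemma \ref{Lem:Pass}, the probability that $\tau\le t_*$ and the chain visits $\cD$ between times $\tau+t_0$ and $\tau+t_0+t_*$ is at most
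$$
o(1)+Cn^{24}e^{(1+5-8)c_*N_b}=o(1).
$$
So, with probability tending to one, either $\tau>t_*$, or the chain is in $\cW_-$ at time $\tau+t_0$ and remains there beyond time $t_*$. In both cases $\max_{t\le t_*}\alpha_t\le b$, which proves (ii).\qed

\subsection{Proof of Proposition \ref{Prop:Fixed}}

We combine the transfer of concentration between log-concave measures, cf.~\cite{BM13}, with the conductance method of \cite{LS93}. Write $\pi=\pi_\alpha$ and $\varrho=\sqrt{2\delta_2}$.

\paragraph{Isoperimetry.}
Two published results are used, both with universal constants. First, under the product standard Laplace law, every $1$-Lipschitz function deviates from its mean by more than $x$ with probability at most $Ce^{-cx}$, \cite{BL97}. Second, by \cite[Theorem 1.5 and Lemma 2.2]{M09}, if an absolutely continuous log-concave law $\nu$ on $\R^L$ satisfies $\nu(|f-\nu(f)|)\le A$ for all $1$-Lipschitz $f$, then $\nu(|f-\mathrm{med}_\nu f|)\le CA\,\nu(|\nabla f|)$ for all Lipschitz $f$.

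In the coordinates $u$, the law $\pi$ is log-concave. The first result and \eqref{Eq:Warm} allow us to take $A\lesssim n$ in the second. The standard bounds on the normal hazard rate read $\max\{\sqrt{2/\pi},|x|\}\le U'(x)\le1+|x|$. Thus two sets $S_1,S_2$ at distance at least $\varrho/2$ in the coordinates $\xi$ are at distance at least $\varrho/4$ in the coordinates $u$. Taking $f=\min\{1,4\,\mathrm{dist}(u,S_1)/\varrho\}$ gives
\begin{equation}\label{Eq:Iso}
\pi((S_1\cup S_2)^c)\ge cn^{-3}\min\{\pi(S_1),\pi(S_2)\}.
\end{equation}

\paragraph{Conductance.}
If $\xi\in\cR$, then $\xi_l^2\le2|u_l|\le2(1+\log l)n\log n$. Therefore
$$
\EE|U(\xi_l^*)-U(\xi_l)|\lesssim(1+|\xi_l|)(\varrho+\varrho^2|\xi_l|)\lesssim\varrho\sqrt{n\log n}\,(1+\log l).
$$
By \eqref{Eq:Sup}, the rejection probability at $\xi$ is $O(n\varrho\sqrt{n\log n})$, which is at most $1/10$. The proposal laws at points within distance $\varrho/2$ differ by at most $1/4$ in total variation. The transition laws at two such points of $\cR$ thus differ by less than $1/2$.

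For a measurable set $A$, put $Q(A)=\int_AK_\alpha(\xi,A^c)\pi(d\xi)$ and
$$
S_1=\{\xi\in A\cap\cR:K_\alpha(\xi,A^c)<1/4\},\qquad S_2=\{\xi\in A^c\cap\cR:K_\alpha(\xi,A)<1/4\}.
$$
These sets are at distance at least $\varrho/2$. Let $x=\pi((S_1\cup S_2)^c)$. Reversibility gives $x\le8Q(A)+\pi(\cR^c)$, while \eqref{Eq:Iso} gives $x\ge cn^{-3}(\min\{\pi(A),\pi(A^c)\}-x)$. Hence
$$
Q(A)\ge\kappa\big(\min\{\pi(A),\pi(A^c)\}-\vartheta\big),\qquad\kappa=cn^{-3},\quad\vartheta=Cn^3e^{-(n\log n)/2}.
$$

\paragraph{Variance decay.}
Let $\cE(f)=\pi(f(f-K_\alpha f))$, and suppose that $|f|\le1$ and that $f$ has median zero. Integrating the last inequality over the level sets of $f_\pm^2$, and using Cauchy-Schwarz, gives $\kappa(\pi(f_\pm^2)-\vartheta)\le(2\cE(f_\pm)\pi(f_\pm^2))^{1/2}$. As $\cE(f_+)+\cE(f_-)\le\cE(f)$, we deduce that
$$
\Var_\pi f\le2\kappa^{-2}\cE(f)+4\vartheta.
$$
By translation, this holds for all $f$ with values in $[0,1]$.

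The operator $K_\alpha$ is positive semi-definite, cf.~\cite{RU13}. Indeed, rejections contribute a nonnegative amount to $\pi(fK_\alpha f)$. Accepted moves contribute a positive multiple of $\int_0^\infty\gamma(f_yOf_y)\,dy$, where $f_y=f1_{\{e^\ell>y\}}$ and $O$ is the proposal kernel. The latter belongs to the Ornstein-Uhlenbeck semigroup, and so is positive semi-definite on $L^2(\gamma)$. Consequently $\Var_\pi(K_\alpha f)\le\Var_\pi f-\cE(f)$, and
$$
\Var_\pi(K_\alpha f)-4\vartheta\le(1-\kappa^2/2)(\Var_\pi f-4\vartheta).
$$
Iterating proves the claim.\qed

\subsection{Auxiliary results}\label{Sec:Aux}

The first lemma provides contraction bounds related to those of \cite{DG25}, in the uniform and quantitative form needed above. Part (b) uses the square-root summability method of \cite{W04}.

\begin{lemma}\label{Lem:Contr}
Let $w_0\in\cB(\beta,R)$ and $\alpha\in J$, and write $N=N_\alpha$ and $\eps=\eps_\alpha$. There exist constants $C_0,M_0$ with the following properties.
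\begin{enumerate}[label=(\alph*)]
\item There is a symmetric set $\cI$ with $\Pi_\alpha(\cI)\ge e^{-CN}$ on which $\|w\|_\infty\lesssim\eps$. If $\alpha\le\beta$, then $P_0(F(\alpha)<-C_0N)\le e^{-N}$.
\item If $\Pi$ is any mixture of the $\Pi_{\alpha'}$, $\alpha'\ge\alpha$, then for all $M\ge M_0$,
$$
E_0\Big(\int_{\|p_w-p_0\|_2>M\eps}e^{\ell(w)-\ell(w_0)}\Pi(dw)\Big)^{1/2}\le e^{-cM^2N}.
$$
\item W.h.p., $e^{-\ell(w_0)}\Lambda(\cG_\alpha^c)\le e^{-N/2}$, where
$$
\cG_\alpha=\{(\alpha',\xi):\alpha'\ge\alpha,\ \Xi\le N,\ \|p_{T_{\alpha'}\xi}-p_0\|_2\le M_0\eps\}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\iota$ with $1/2<\iota<(\min J)/d-1/2$. Let $\eta_l=n^{-1/2}\min\{1,(N/l)^\iota\}$, and let $\cI$ be the box $\{|w_l|\le\eta_l,\ l\le L\}$ in the span of $\psi_1,\dots,\psi_L$. By \eqref{Eq:Wav}, $\|w\|_\infty\lesssim\eps$ on $\cI$. The numbers $y_l=\lambda_l(\alpha)\eta_l$ equal $(l/N)^{\alpha/d-1/2}$ for $l\le N$, and are at least $(l/N)^c$ for $l>N$. Hence
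\begin{equation}\label{Eq:Sum}
\sum_{l\le N}\log(1+4/y_l)+\sum_{l>N}e^{-y_l/2}\lesssim N.
\end{equation}

(a) By \eqref{Eq:Sum}, $\Pi_\alpha(\cI)=\prod_l(1-e^{-y_l})\ge e^{-CN}$. If $\alpha\le\beta$, then $\sum_l\lambda_l|w_{0,l}|\le RN$, so that $\Pi_\alpha(w_0+\cI)\ge e^{-CN}$ as well. Jensen's inequality gives
$$
E_0e^{-F(\alpha)}\le e^{CN}\sup_{g\in\cI}E_0e^{\ell(w_0)-\ell(w_0+g)}\le e^{CN}(1+C\eps^2)^n.
$$
Now apply Markov's inequality.

(b) Tile the coefficient space by the translates $\cI_k$ of $\cI$ centered at $(2k_l\eta_l)_l$, $k\in\mathbb Z^L$. Put $\underline y_l=\eta_l\inf_{\alpha'\ge\alpha}\lambda_l(\alpha')$. By \eqref{Eq:cl}, $\underline y_l=y_l$ for $l\ge N^{2/3}$, while $\underline y_l\ge n^{-1/2}$ for the remaining $l$. Since $\Pi(\cI_k)\le\exp(-\sum_l\underline y_l|k_l|)$, \eqref{Eq:Sum} gives
$$
\sum_k\Pi(\cI_k)^{1/2}\le\prod_l\coth(\underline y_l/4)\le e^{CN}.
$$
If $\cI_k$ meets the domain of integration and $M$ is large, then every average of $p_w$ over $\cI_k$ is at $L^2$-distance at least $M\eps/2$ from $p_0$. The Hellinger affinity between the corresponding laws of one observation is thus at most $1-cM^2\eps^2$. The integral of the likelihood ratio over $\cI_k$ equals $\Pi(\cI_k)$ times a product of $n$ one-step predictive likelihood ratios, each built from such an average. By successive conditioning, its square root has expectation at most $\Pi(\cI_k)^{1/2}e^{-cM^2N}$. Summing over $k$ proves (b).

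(c) Under $e^{-\ell(w_0)}\Lambda$, the sets $\{\alpha'<\alpha\}$ and $\{\Xi>N\}$ have expected mass $O(e^{-N}\log n)$, by Fubini's theorem and \eqref{Eq:Sup}. For the rest of $\cG_\alpha^c$, use (b) with the uniform mixture over $[\alpha,\log n]$, enlarging $M_0$ so that $cM_0^2\ge1$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{Lem:Comm}
Let $v\ge0$ belong to $C^s$, $0<s<1$. Let $B$ multiply the $l$-th wavelet coefficient by $b_l\ge0$, where $|b_l-b_{l'}|\le h|\log(l/l')|$. Then every finite wavelet series $f$ satisfies $\langle Bf,vf\rangle\ge-Ch\|v\|_{C^s}\|f\|_2^2$.
\end{lemma}

\begin{proof}
Assume that $\|v\|_{C^s}=1$. Let $f^j$ be the part of $f$ with indices $2^j\le l<2^{j+1}$. The double-integral form of the $H^{s/2}$-norm shows that multiplication by $v$ is bounded on $H^{s/2}$. By \eqref{Eq:Wav}, for $j\ge k$,
$$
|\langle f^j,vf^k\rangle|\lesssim2^{-\frac{js}{2d}}\|f^j\|_2\|vf^k\|_{H^{s/2}}\lesssim2^{-\frac{(j-k)s}{2d}}\|f^j\|_2\|f^k\|_2.
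$$
Replacing $b_l$ by $\bar b_j=b_{2^j}$ on the $j$-th block changes $B$ by at most $h$ in operator norm. After this replacement, symmetry shows that the quadratic form equals
$$
\int v\Big(\sum_j\bar b_j^{1/2}f^j\Big)^2+\frac12\sum_{j,k}\big(\bar b_j^{1/2}-\bar b_k^{1/2}\big)^2\langle f^j,vf^k\rangle.
$$
The first term is nonnegative. In the second, $(\bar b_j^{1/2}-\bar b_k^{1/2})^2\le|\bar b_j-\bar b_k|\le h|j-k|$, so the sum is $O(h\|f\|_2^2)$.
\end{proof}

The last two lemmas concern the step sizes \eqref{Eq:Tuning}, and hold for every data set.

\begin{lemma}\label{Lem:Equil}
Let $\nu\le e^{Cn}\Lambda$ be a sub-probability measure on $J\times\R^L$, and let $\nu'$ be its image after $t_0$ iterations. There is a sub-probability measure $\rho$ on $\R$, with density at most $n^{24}$ and supported within $n^{-15}$ of the support of the $\alpha$-marginal of $\nu$, such that
$$
\Big|\nu'(f)-\int\pi_\alpha(f(\alpha,\cdot))\,\rho(d\alpha)\Big|\le n^{-4}
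$$
for every measurable $f$ with values in $[0,1]$.
\end{lemma}

\begin{proof}
Start from $(\alpha,\xi)\sim\nu$. Alongside the chain, run a copy $\tilde\xi_t$ with kernel $K_\alpha$, where $\alpha$ is frozen at its initial value, using the same Gaussian and uniform variables. The updates preserve $\Lambda\le d\alpha\,\gamma(d\xi)$, and the proposal for $\xi$ preserves $\gamma$. By \eqref{Eq:Sup}, outside an event of mass $O(n^{-5})$, all values of $\xi$ visited or proposed by the original chain lie in $\cR$, and $|Z_t|\le\log n$ for all $t\le t_0$.

In that case, $|\alpha_t-\alpha|\le n^{-16}\log n$. We apply \eqref{Eq:Lip} on a slightly larger interval. Each proposal for $\alpha$ is rejected with probability at most $n^{-21}\log n$. As long as the two copies of $\xi$ agree, their acceptance probabilities differ by at most $2n^{-13}\log n$. Summing over $t_0=n^8$ iterations, the final state equals
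$$
(\alpha',\tilde\xi_{t_0}),\qquad\alpha'=\alpha+\delta_1\sum_{t\le t_0}Z_t,
$$
outside an event of mass $O(n^{-5}\log n)$. Given the initial state, $\tilde\xi_{t_0}$ is independent of $\alpha'$.

Since $\nu\le e^{Cn}d\alpha\,\pi_\alpha(d\xi)$, Proposition \ref{Prop:Fixed} lets us replace $\tilde\xi_{t_0}$ by a draw from $\pi_\alpha$, at a cost of order $e^{Cn}(e^{-cn^2}+e^{-(n\log n)/3})^{1/2}$. By \eqref{Eq:Lip}, replacing $\pi_\alpha$ by $\pi_{\alpha'}$ costs a further $O(n^{-13}\log n)$. Take $\rho$ to be the law of $\alpha'$ on the event $\max_{t\le t_0}|Z_t|\le\log n$. Its density is at most $\delta_1^{-1}=n^{24}$.
\end{proof}

\begin{lemma}\label{Lem:Pass}
Consider the chain started at $a$. Let $\tau\ge1$ be a stopping time and $a'\in J$. Let $E$ be an event determined at time $\tau$ and contained in $\Omega\cap\{\tau\le e^n,\ |\alpha_\tau-a'|\le n^{-15}\}$. Say that the chain visits $\cD$ at time $t$ if $(\alpha_t,\xi_t)$ or $(\alpha_{t+1},\xi_t)$ belongs to $\cD$. For every measurable $\cD$ and every finite set $\cT$ of nonnegative integers,
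$$
\PP\big(E,\ \text{the chain visits $\cD$ at a time in }\tau+t_0+\cT\big)\le n^{-4}+4n^{24}|\cT|\frac{\Lambda(\cD)}{m(a')}.
$$
\end{lemma}

\begin{proof}
Summing \eqref{Eq:Dom} over $t\le e^n$ shows that the law of $\theta_\tau$ on $E$ is at most $e^{Cn}\Lambda$. Apply the strong Markov property and Lemma \ref{Lem:Equil}, on a slightly larger interval. Up to an error $n^{-4}$, we may restart the chain at time $\tau+t_0$ from $\rho(d\alpha)\pi_\alpha(d\xi)$. By \eqref{Eq:Lip}, $m\ge m(a')/2$ on the support of $\rho$, so this measure is at most $2n^{24}\Lambda/m(a')$. Every subsequent update preserves this bound, and a union bound gives the claim.
\end{proof}

\end{document}
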